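# How Many Samples Can Adjacency States Save? Tight Bounds for Lipschitz Action Values on the Hamming Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy reciprocity tries to save samples by sharing action values between states that differ in few coordinates. We determine how much any method can save in this way. States are $d$-bit strings, there is a fixed number $A\ge2$ of actions, the effective horizon is $H$, and changing one bit changes $Q^*$ by at most $L$. Given a simulator, we ask for uniform error $\varepsilon\le H/12$ from $G$ times fewer samples than the benchmark $2^dAH^2/\varepsilon^2$. For $G$ between a large constant and $e^{cd}$, the threshold for $\varepsilon$ has order
$$L\Big(1+\frac{H+\ln G}{\ln(d/\ln G)}\Big).$$
The lower bound holds at every horizon, and the upper bound when $H\le e^{\sqrt d}$. For deterministic rewards and transitions with $L\le1$, we also find the leading constant. If $G\ge d^2$, $\ln G=o(d)$ and $H\gg d\ln d$, the minimax error from $2^dA/G$ samples is $(\frac12+o(1))LH\ln A/\ln(d/\ln G)$. The lower bounds allow any number of agents and unlimited communication.

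## I. Introduction

A tabular learner treats each state separately. Wang, Li, Wang, Shao and Hao [1] proposed *policy reciprocity* (PR) to reduce this cost. In PR, an agent moves its estimate at a state toward other agents' estimates at that state and throughout its *adjacency space*, a ball in the $\ell_0$ distance. The aim is lower sample complexity, and their experiments show faster learning. Their theorems, however, concern only infinite time, so the size of the possible saving is left open.

We settle this question for binary states under the premise that motivates PR: adjacent states have optimal action values within $L$ of each other. Two effects compete. A Hamming ball of small radius $R$ contains roughly $(d/R)^R$ states, so sharing promises a large saving at a bias of only $RL$. On the other hand, Bellman updates reuse the shared values, and the bias can accumulate over the horizon $H$.

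We show that a bias of order $LH/\ln d$ is unavoidable for every algorithm that beats the benchmark by a large constant factor. For $\sqrt d\le H\le e^{\sqrt d}$, a constant multiple of that bias already buys a saving of $e^{\sqrt d}$.

### A. Main Contributions

First, we prove a lower bound on the trade-off between error and saving, for a fixed action set and savings up to $e^{cd}$ (Theorem 1). It is tight up to a constant factor in the error when $H\le e^{\sqrt d}$. The hard systems spend only $O(\log d)$ state bits on a register that addresses the other bits. A reward can then be hidden almost anywhere while $Q^*$ stays smooth.

Second, for deterministic systems with $H\gg d\ln d$ and savings $d^2\le G\le e^{o(d)}$, we obtain the exact leading constant (Theorem 2). The matching algorithm uses concentration on the cube to gain a factor of two over the usual error bound for lookahead with interpolation. This gives a sharp threshold, above which the saving is stretched exponential with an explicit exponent (Corollary 1).

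Third, we prove a larger lower bound for learners that choose their sample locations in advance (Proposition 1).

## II. Related Works

### A. Value Sharing and Smoothness

PR extends the consensus scheme of Kar, Moura and Poor [2] from sharing across agents to sharing across states. We use none of the convergence claims of [1].

Nearest-neighbor Q-learning has been analyzed in Euclidean spaces [3], [4], where the optimal exponent of $\varepsilon$ is known in fixed dimension. Yang, Ni and Wang [5] use optimistic Lipschitz interpolation for deterministic control, and our algorithm borrows that form of optimism. Gottesman et al. [6] bound value differences by the time needed to travel between states, a principle also used in our construction.

### B. Lookahead and Lower Bounds

Efroni, Ghavamzadeh and Mannor [7] show that $h$-step lookahead divides accumulated approximation error by $h$. Hiding a reward in a tree is a standard lower-bound method [8], [9]. With it, Du, Yang and Wang [10] show that, under misspecification $L$, policy loss of order $LH/h$ can require $e^{\Omega(h)}$ samples. At budgets near $2^d$, that trade-off corresponds to the scale $LH/d$. The scale in our problem is $LH/\ln d$.

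The closest work is by Belomestny [11]. For Lipschitz rewards and nonexpansive dynamics on $([0,1]^d,\ell_\infty)$, he determines the logarithm of the cost of estimating one value, up to constant factors. His algorithm combines a grid, lookahead, and the multilevel estimator of Beck et al. [12]. Our Theorem 1(b) adapts that scheme to a covering code and noisy rewards, and we claim no novelty for the scheme. The counting argument in Lemma 3(b) also appears in [11].

Our model differs from his, and our question is finer: bounds up to constants in the exponent cannot distinguish $2^d$ samples from $2^{d/2}$. What is new here is the hard family, which loses only a constant or a factor $G^{0.85}$ against the size of the state space, and the algorithm attaining the exact constant. The routing in the hard family draws on de Bruijn shift registers and on bounded-degree simulations of the hypercube [13].

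## III. Learning from Adjacency States

### A. Background

Consider a Markov decision process (MDP) with states $\mathcal S=\{0,1\}^d$, actions $\{0,\dots,A-1\}$, rewards in $[0,1]$ with mean $r$, transition kernel $P$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The Bellman operator is $TU=\max_a(r+\gamma PU)$, and $V^*,Q^*$ are the optimal values. We write $\rho$ for Hamming distance and $\|\cdot\|$ for the maximum norm. An MDP is *deterministic* if both its rewards and its transitions are.

For fully observed states, the adjacency space of level $R$ in [1] is a Hamming ball of radius $R$. Its size is denoted by $\mathrm{Vol}(R)$.

**Assumption 1 (Adjacent values).** For a known $L>0$ and all $s,s',a$,
$$|Q^*(s,a)-Q^*(s',a)|\le L\rho(s,s').$$

Consequently $V^*$ is also $L$-Lipschitz. No smoothness of $P$ is assumed.

**Definition 1 (Accurate learner).** A *sample* is a fresh reward and successor at a state-action pair chosen by the learner, possibly adaptively and at random. A learner is *$(n,\varepsilon)$-accurate* if it takes at most $n$ samples and, on every MDP satisfying Assumption 1, returns $\widehat Q$ with $\|\widehat Q-Q^*\|\le\varepsilon$ with probability at least $3/4$. Accuracy on a subclass is defined in the same way. Computation is not counted.

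**Remark 1.** Such a learner can simulate any number of agents acting in copies of the MDP, with arbitrary observation matrices and communication. Our lower bounds therefore apply to PR with any weights and step sizes, and to its deep variants. Here $n$ counts the samples of all agents together.

We measure savings against
$$n_0(\varepsilon)=2^dAH^2/\varepsilon^2 .$$
When $dL\le1$, the ordinary empirical model reaches error $\varepsilon$ with $O(n_0\ln(2^dA))$ samples. This follows from Hoeffding's inequality and $\|\widehat Q-Q^*\|\le H\|\widehat r-r+\gamma(\widehat P-P)V^*\|$. For deterministic MDPs the benchmark is the table size $2^dA$.

### B. Optimistic Sharing in Deterministic MDPs

Let $\psi:\mathcal S\to\mathcal S$ assign to each state a center within distance $R$. After exploring all action sequences of length $h$ from the centers, we can evaluate $T^hU$ at the centers for every $U$. Suppose all actions have also been sampled on a set $\mathcal D$ of states. Define
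$$
(F_{\mathcal D}U)(y)=\begin{cases}(TU)(y),&y\in\mathcal D,\\ (T^hU)(\psi(y))+RL,&y\notin\mathcal D.\end{cases}\tag{1}
$$
This is a monotone contraction. Let $U_{\mathcal D}$ be its fixed point.

Fix a state $s_0$, and trace the maximizers in (1) at $U=U_{\mathcal D}$, starting from $y_0=s_0$ and $t_0=0$.

- If $y_k\in\mathcal D$, let $y_{k+1}$ be its successor under a maximizing action, and put $t_{k+1}=t_k+1$.
- Otherwise, let $y_{k+1}$ be the endpoint of a maximizing $h$-step sequence from $\psi(y_k)$, and put $t_{k+1}=t_k+h$.

The measure
$$\mu_{\mathcal D}(y)=(1-\gamma^h)\sum_{k:\,y_k=y}\gamma^{t_k},\qquad y\notin\mathcal D,\tag{2}$$
records where this path borrows a value. Its mass is at most one, because the borrowing times are at least $h$ apart.

**Algorithm 1 (Optimistic sharing).** The inputs are integers $R,h,J$, a number $\delta\in(0,1)$, and a center map $\psi_0$ of radius $R$.

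1. Draw $Z$ uniformly from $\mathcal S$, and set $\psi(y)=\psi_0(y\oplus Z)\oplus Z$.
2. Explore every center to depth $h$, and sample all actions at $s_0$. Set $\mathcal D_1=\emptyset$.
3. For $j=1,\dots,J$, draw a state from $\mu_{\mathcal D_j}$, drawing nothing with the remaining probability. Sample all actions at the drawn state, and add it to $\mathcal D_j$ to form $\mathcal D_{j+1}$.
4. With $w=(1+2\delta)RL/(1-\gamma^h)$, return
$$\widehat Q(s,a)=r(s_0,a)+\gamma\Big(\min_{j\le J}U_{\mathcal D_j}(s_0)-\frac w2\Big).$$

The output does not depend on $s$. This suffices for long horizons, where the variation $dL$ across states is of lower order than the minimax error.

### C. Theoretical Analysis

For a saving factor $G$, write
$$v=\ln G,\qquad \Lambda=\ln(d/v),\qquad \Phi=L\Big(1+\frac{H+v}{\Lambda}\Big).$$

**Theorem 1.** *Fix $A\ge2$. There are positive constants $c,C,G_0$, depending only on $A$, such that the following hold whenever $G_0\le G\le e^{cd}$ and $0<\varepsilon\le H/12$.*

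*(a) If $\varepsilon\le c\Phi$, no learner is $(n_0(\varepsilon)/G,\varepsilon)$-accurate. This holds even if the transitions are deterministic and known.*

*(b) If $\varepsilon\ge C\Phi$ and $H\le e^{\sqrt d}$, some learner is $(n_0(\varepsilon)/G,\varepsilon)$-accurate.*

For $\sqrt d\le H\le e^{\sqrt d}$, the threshold $\Phi$ has order $LH/\ln d$ both at $G=G_0$ and at $G=e^{\sqrt d}$. A constant saving thus costs the same order of error as a very large one. The next theorem locates this transition exactly in the deterministic case.

**Theorem 2.** *Fix $A\ge2$, and let $0<L\le1$. Let $\varepsilon^*(G)$ be the infimum of the $\varepsilon$ for which some learner is $(2^dA/G,\varepsilon)$-accurate on deterministic MDPs. Suppose $d\to\infty$, $G\ge d^2$, $\ln G=o(d)$ and $H/(d\ln d)\to\infty$. Then*
$$\varepsilon^*(G)=(1+o(1))\,\frac{LH\ln A}{2\ln(d/\ln G)}.$$
*The lower bound holds for every $H$, even with known transitions.*

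**Corollary 1.** *Fix $A\ge2$ and $\alpha>0$. Let $0<L\le1$, $d\to\infty$ and $H/(d\ln d)\to\infty$. On deterministic MDPs, the least number of samples that achieves*
$$\varepsilon=\alpha\,\frac{LH\ln A}{2\ln d}$$
*eventually exceeds $2^dA/d^2$ if $\alpha<1$. If $\alpha>1$, it equals*
$$2^dA\exp\big(-d^{\,1-1/\alpha+o(1)}\big).$$

Below the threshold, adjacency saves at most a polylogarithmic factor in the number of states. At twice the threshold, the best saving is $\exp(d^{1/2+o(1)})$.

**Proposition 1.** *Let $G$ and $\varepsilon$ be in the ranges of Theorem 1, with $\varepsilon\le LH(1+v/\Lambda)/27$. No learner that chooses all its sample locations before seeing data is $(n_0(\varepsilon)/G,\varepsilon)$-accurate.*

This bound exceeds $\Phi$ by a factor of order $\min\{H,\ln(dG)\}$. When that factor is large, no rule for combining values on a preassigned sample reaches the threshold of Theorem 1.

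## Appendix A. Proof of Main Results

In Theorem 1, decreasing $c$ and increasing $G_0$ makes $d$, $G$ and $\Lambda$ as large as needed. In Theorem 2 all three tend to infinity. We therefore assume throughout that they are large, and in particular that $16\le\Lambda\le\ln d$.

### A. Some Existing Results

**Lemma 1 (Volumes and coverings).** *We have $\mathrm{Vol}(x)\le(ed/x)^x$ for $0<x\le d$. For integers $1\le R\le d$, we have $\mathrm{Vol}(R)\ge(d/R)^R$, and at most $2d\,2^d/\mathrm{Vol}(R)$ balls of radius $R$ suffice to cover $\mathcal S$.*

The volume bounds are the usual binomial estimates. For the covering, $\lceil d2^d/\mathrm{Vol}(R)\rceil$ random centers miss some state with probability at most $2^de^{-d}<1$.

**Lemma 2 (McDiarmid [14]).** *Let $g$ be a function of $j$ independent variables, each of which can change it by at most $b$. Then $\mathbb P(g-\mathbb Eg>x)\le\exp(-2x^2/(jb^2))$ for $x>0$.*

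Lemma 1 and the inequality $1+\ln(8\Lambda)\le\Lambda$ give
$$\mathrm{Vol}\big(v/(8\Lambda)\big)\le G^{1/4}.\tag{3}$$
Also, $\gamma^{-h}\ge1+h/H$ gives
$$1/(1-\gamma^h)\le1+H/h.\tag{4}$$

### B. Proof of Theorem 1(a) and Proposition 1

A *$(\theta,p)$-family* consists of one deterministic transition map and finitely many reward functions $r_z$ with values in $[0,1/H]$, such that:

- the optimal action values $Q_z$ are $\theta$-Lipschitz in the state and have maximum $1$;
- every pair $(s,a)$ has $r_z(s,a)>0$ for at most a fraction $p$ of the indices $z$.

The next two lemmas are proved in Appendix B. The second is the main construction.

**Lemma 3.** *Suppose a $(\theta,p)$-family exists and $2\varepsilon<\Delta\le L/\theta$. The following hold even if the learner knows the transitions.*

*(a) If $\Delta\le H/4$, every $(n,\varepsilon)$-accurate learner has $n\ge H^2/(6p\Delta^2)$.*

*(b) If $\Delta\le H$, every learner that is $(n,\varepsilon)$-accurate on deterministic MDPs has $n\ge1/(2p)$.*

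*For learners with preassigned sample locations, (a) holds even if the transition map depends on $z$.*

**Lemma 4.** *Let $K\ge2$ and $W\ge8$ be powers of two with $KW<2^d$. Put*
$$\ell=\lceil\log_AK\rceil,\qquad \tau=W\Big(\Big\lceil\frac{\ell}{W-4}\Big\rceil+1\Big).$$

*(a) There is a family with $\theta=(\tau+5)/H$ and $p=2^{-d}KW\,\mathrm{Vol}(2d/K)$.*

*(b) If $K\ge2d$, there is a family with $\theta=2\tau/H$ and $p=2^{-d}W$.*

Take $\Delta=3\varepsilon$ in Lemma 3(a). A family then rules out the budget $n_0/G$ whenever
$$\varepsilon\le L/(3\theta)\qquad\text{and}\qquad54A\,2^dp<G.\tag{5}$$
Each family used for Theorem 1 has $2^dp\le8G^{0.85}$, so the second condition holds for large $G_0$.

*The term $L(1+v/\Lambda)$.* Let $R=\lfloor v/(8\Lambda)\rfloor$, so that $R+1\ge(1+v/\Lambda)/9$. Make every action a self-loop. For $z\in\mathcal S$, put
$$r_z(s,a)=\frac1H\Big(1-\frac{\rho(s,z)}{R+1}\Big)_+.\tag{6}$$
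Then $Q_z=Hr_z$ and $\theta=1/(R+1)$. By (3), $2^dp\le G^{1/4}$. Hence (5) covers $\varepsilon\le L(1+v/\Lambda)/27$.

*The term $LH/\Lambda$ when $G<d^2$.* Here $\Lambda\ge\frac12\ln d$. Apply Lemma 4(b) with $W=8$ and $2d\le K<4d$. It gives $2^dp=8$ and $\theta=O(\Lambda/H)$.

*The term $LH/\Lambda$ when $G\ge d^2$.* Choose the power of two $K\in[\Lambda^2d/v,\,2\Lambda^2d/v)$. Then $2d/K\le v/(8\Lambda)$ and $K\le d\ln d\le G^{0.6}$. For fixed $W$, Lemma 4(a) and (3) give a family with
$$2^dp\le WG^{0.85},\qquad 1\le H\theta\le\frac W{W-4}\cdot\frac{\Lambda+\ln(2\Lambda^2)}{\ln A}+3W.\tag{7}$$
With $W=8$, we again have $\theta=O(\Lambda/H)$.

One of the two terms is at least $\Phi/2$, which proves Theorem 1(a).

For Proposition 1, keep the rewards (6) but send every transition to $z$. Then $Q_z=r_z+\gamma$, which has maximum $1$ and Lipschitz constant $1/(H(R+1))$. The last statement of Lemma 3 and (5) finish the proof. ∎

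### C. Proof of Theorem 1(b)

We use the following version of the multilevel estimate of [11], [12]. Appendix B includes a proof that covers noisy rewards. The constants $C_1,C_2,C_3$ and those in $O(\cdot)$ depend only on $A$.

**Lemma 5.** *Suppose $U$ is known, $\|U-V^*\|\le E$, and $\max V^*-\min V^*\le E$. For $h\ge1$ and $0<\eta\le E/2$, any entry of $r+\gamma PT^{h-1}U$ can be estimated with root-mean-square error at most $\eta$ from at most $\lceil E^{-2}\rceil(2^hE/\eta)^{C_1}$ samples.*

Increasing $L$ enlarges the class, so assume $\varepsilon=C\Phi$. Put $E=3dHL$. Since $\Phi\le E$, we have $\varepsilon\le CE$.

*Initialization.* The values of $V^*$ differ by at most $dL$, so the Bellman equation gives
$$|V^*(s_0)-H\max_ar(s_0,a)|\le dHL.$$
Sample each action at $s_0$ a total of $\lceil2A/(dL)^2\rceil$ times. By Chebyshev's inequality, all the empirical mean rewards are accurate to $dL$ with probability at least $7/8$. The constant function $U_0=H\max_a\widehat r(s_0,a)$ then satisfies $\|U_0-V^*\|\le E$. This step costs at most $A(1+18AC^2)H^2/\varepsilon^2$ samples.

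*Iteration.* Take a center map $\psi$ of radius $R\le d$ from Lemma 1, and run $I=\lceil H\ln(3dH)\rceil$ rounds. Given $U_i$, estimate $r+\gamma PT^{h-1}U_i$ at every center and action, using fresh samples. Let $Q_{i+1}(s,a)$ be the estimate at $(\psi(s),a)$, and put $U_{i+1}=\max_aQ_{i+1}$.

Each estimate is the median of $O(d+\ln I)$ independent runs of Lemma 5 with $\eta=L/2$. Provided $\|U_i-V^*\|\le E$, it errs by more than $L$ with probability at most $1/(8\cdot2^dAI)$. If no such error occurs in the round, then
$$\|Q_{i+1}-Q^*\|\le(R+1)L+\gamma^h\|U_i-V^*\|.$$
The right side is at most $3dL+\gamma E=E$, so the hypothesis persists. With overall probability at least $3/4$, iterating and using (4) gives
$$\|Q_I-Q^*\|\le L+(R+1)L(1+H/h).\tag{8}$$
The rounds use at most
$$\lceil E^{-2}\rceil\,2^d(2^hdH)^{C_2}/\mathrm{Vol}(R)\tag{9}$$
samples.

*Parameters.* Put
$$u=\ln(GdH),\qquad h=\lceil u\rceil,\qquad C_3=2C_2+2,\qquad R=\lceil3C_3u/\Lambda\rceil.$$
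Since $H\le e^{\sqrt d}$, we have $u\le3\max\{v,\sqrt d\}$. Thus $\ln(d/u)\ge\Lambda/2-\ln3\ge\Lambda/3$. For large $\Lambda$ we have $R\le u\le d$, and Lemma 1 gives $\mathrm{Vol}(R)\ge e^{C_3u}$.

Also $2^hdH\le e^{2u}$. Hence (9) is at most $(1+C^2)(H^2/\varepsilon^2)2^d/(Gd)^2$.

Finally, $\Lambda\le u\le2v+\Lambda+H$. Thus (8) is $O(L(u+H)/\Lambda)=O(\Phi)$. Choose $C$ to be this implied constant. Then choose $c$ small and $G_0$ large, so that the total cost is at most $n_0/G$. ∎

### D. Proof of Theorem 2

*Lower bound.* Fix $W$ and use the family (7), with $\Delta=L/\theta\le H$. For large $d$, we have $1/(2p)>2^dA/G$. Lemma 3(b) gives
$$\varepsilon^*(G)\ge\frac L{2\theta}\ge\Big(1-\frac4W-o(1)\Big)\frac{LH\ln A}{2\Lambda}.$$
Since $W$ can be arbitrarily large, the lower bound follows.

*Upper bound.* Fix $\delta\in(0,1)$. Run Algorithm 1 with the covering of Lemma 1 and
$$R=\Big\lceil\frac{4v}{\delta^2}\Big\rceil,\qquad h=\Big\lfloor\frac{(1-\delta)R\Lambda}{\ln A}\Big\rfloor,\qquad J=\Big\lceil\frac{10\cdot2^d}{\delta G^2}\Big\rceil.$$
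For large $d$, we have $R\le5v/\delta^2\le d$.

*Step 1: the sample count.* Exploring one center costs at most $2A^h$ samples. Since $\ln\mathrm{Vol}(R)\ge R(\Lambda-\ln(5/\delta^2))$, all centers together cost at most
$$4d\,2^d\exp\big(-R(\delta\Lambda-\ln(5/\delta^2))\big)\le4d\,2^dG^{-4}$$
for large $d$. The other steps cost at most $A(J+1)$. The total is $o(2^d/G)$.

*Step 2: few states have a much more valuable center.* Let
$$\mathcal B=\{y:V^*(\psi(y))-V^*(y)>\delta RL\}.$$
Fix $x\in\mathcal S$, and put $\xi=x\oplus\psi_0(x)$. The state $y=x\oplus Z$ is uniform, and $\psi(y)=y\oplus\xi$.

Condition on the coordinates of $y$ outside the support of $\xi$. The function $g(y)=V^*(y\oplus\xi)-V^*(y)$ then depends on at most $R$ independent bits, each of which changes it by at most $2L$. Its mean is zero, because $g(y\oplus\xi)=-g(y)$. Lemma 2 gives $\mathbb P(y\in\mathcal B)\le e^{-\delta^2R/2}\le G^{-2}$. Summing over $x$,
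$$\mathbb E|\mathcal B|\le2^dG^{-2}.\tag{10}$$

*Step 3: the error of one round.* Assumption 1 gives $F_{\mathcal D}V^*\ge V^*$. By monotonicity, $e:=U_{\mathcal D}-V^*\ge0$.

Follow the path defining (2). The action sequence that is maximizing for $U_{\mathcal D}$ is also available in the Bellman equation for $V^*$. Hence $e(y_k)\le\gamma e(y_{k+1})$ if $y_k\in\mathcal D$. If $y_k\notin\mathcal D$, the same comparison gives
$$
\begin{aligned}
e(y_k)&\le RL+V^*(\psi(y_k))-V^*(y_k)+\gamma^he(y_{k+1})\\
&\le RL\big(1+\delta+\mathbf 1\{y_k\in\mathcal B\}\big)+\gamma^he(y_{k+1}).
\end{aligned}
$$
Iterating these inequalities yields
$$0\le U_{\mathcal D}(s_0)-V^*(s_0)\le\frac{RL\,(1+\delta+\mu_{\mathcal D}(\mathcal B))}{1-\gamma^h}.\tag{11}$$

*Step 4: some round is good.* Given $Z$ and the earlier rounds, round $j$ adds a new element of $\mathcal B$ with probability $\mu_{\mathcal D_j}(\mathcal B)$. Each element is added at most once. Thus
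$$\mathbb E\sum_{j\le J}\mu_{\mathcal D_j}(\mathcal B)\le\mathbb E|\mathcal B|.$$
By (10) and Markov's inequality, $\min_j\mu_{\mathcal D_j}(\mathcal B)\le\delta$ with probability at least $9/10$. On this event, (11) shows that
$$V^*(s_0)\le\min_jU_{\mathcal D_j}(s_0)\le V^*(s_0)+w.$$
The learner does not need to identify $\mathcal B$ or the good round.

*Step 5: the final error.* Assumption 1 gives $|Q^*(s,a)-r(s_0,a)-\gamma V^*(s_0)|\le2dL$ for all $s,a$. By (4), and because $d=o(H/\Lambda)$,
$$\|\widehat Q-Q^*\|\le\frac w2+2dL\le\Big(\frac{1+2\delta}{1-\delta}+o(1)\Big)\frac{LH\ln A}{2\Lambda}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### E. Proof of Corollary 1

For $\alpha<1$, apply Theorem 2 with $G=d^2$, for which $\Lambda\sim\ln d$.

For $\alpha>1$, take $G=\exp(d^\beta)$ with fixed $\beta\in(0,1)$, so that $\Lambda=(1-\beta)\ln d$. By Theorem 2, this saving is eventually achievable if $\beta<1-1/\alpha$, and eventually impossible if $\beta>1-1/\alpha$. ∎

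## Appendix B. Proof of Lemmas

### A. Proof of Lemma 3

For (a), let the reference MDP have Bernoulli rewards with mean $1/2$, and let alternative $z$ have Bernoulli rewards with mean $1/2+\Delta r_z$. Their optimal action values are $H/2$ and $H/2+\Delta Q_z$. Both satisfy Assumption 1, and they are more than $2\varepsilon$ apart.

The laws of an accurate learner's transcript on these two MDPs therefore have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

Let $N_z$ count the samples in the support of $r_z$, and let $\mathbb E_0$ be expectation in the reference MDP. For $0\le x\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\ln(1-4x^2)\le3x^2.$$
The chain rule gives $1/2\le3(\Delta/H)^2\,\mathbb E_0N_z$. The average of $\mathbb E_0N_z$ over $z$ is at most $np$, which proves (a).

For (b), use the deterministic rewards $0$ and $\Delta r_z$. Two runs with the same internal randomness agree until the support of $r_z$ is sampled. Hence $1/2\le\mathbb P_0(N_z\ge1)\le\mathbb E_0N_z$, and averaging over $z$ proves (b).

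If the transitions depend on $z$, give each alternative its own reference MDP with the same transitions. For preassigned locations, the law of $N_z$ does not depend on the MDP, so the averaging is unchanged. ∎

### B. Proof of Lemma 4

*The states.* Write a state as $(x,i,m)$. The *address* $i\in\mathbb Z_K$ and the *mode* $m\in\mathbb Z_W$ are stored in binary. The remaining $D=d-\log_2(KW)$ bits are the *data* $x$.

Choose an integer $B$ and a permutation $\sigma$ of the data coordinates as follows. If $2D<K$, put $B=1$ and let $\sigma$ be the identity. Otherwise put $B=\lfloor2D/K\rfloor$, let $\sigma$ have $K/2$ cycles of length $B$, and let it fix the remaining coordinates, of which there are fewer than $K/2$.

In both cases $\sigma^B$ is the identity, $\sigma$ has at most $K$ cycles, and $B-1\le2d/K$. Choose a map $\iota$ from addresses to data coordinates whose image meets every cycle.

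*The transitions.* The transition map $f$ is given by the table. Components not mentioned are unchanged. We write $f(s,\omega)$ for the endpoint of an action sequence $\omega$.

| Mode | Action $0$ | Action $a\ne0$ |
|---|---|---|
| $0$ | stay | go to mode $1$ |
| $1$ | flip $x_{\iota(i)}$, go to mode $0$ | go to mode $2$ |
| $2$ | permute $x$ by $\sigma$, go to mode $0$ | go to mode $3$ |
| $3$ | permute $x$ by $\sigma^{-1}$, go to mode $0$ | go to mode $4$ |
| $4,\dots,W-1$ | $i\leftarrow Ai$, $m\leftarrow m+1$ | $i\leftarrow Ai+a$, $m\leftarrow m+1$ |

We need four properties of $f$.

**(P1)** *Any address and mode can be reached in at most $\tau-1$ steps without changing the data.*

Use nonzero actions in modes $0$ to $3$. Reach the desired mode in at most $W-1$ steps, and then make $\lceil\ell/(W-4)\rceil$ full turns through the modes. These turns append at least $\ell$ freely chosen base-$A$ digits to the address. Since $A^\ell\ge K$, they can produce every residue.

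**(P2)** *Any coordinate in the image of $\iota$ can be flipped in at most $\tau$ steps, ending in mode $0$.*

This is (P1) followed by action $0$ in mode $1$.

**(P3)** *If $s,s'$ have the same data, then $f(s',a)$ is reachable from $f(s,a)$ in at most $\tau+4$ steps.*

Any change that the first transition made to the data can be undone in at most four steps. Then reach $s'$ by (P1), and take action $a$.

**(P4)** *If $s,s'$ differ in exactly one data bit and nowhere else, so do $f(s,\omega)$ and $f(s',\omega)$.*

The address and mode evolve independently of the data, and every operation on the data is an isometry.

*The rewards.* We first define a terminal cost $\varphi_z$.

- For part (a), let $z\in\{0,1\}^D$. Put $\varphi_z(x,i,m)=(\tau+4)\rho(x,z)$ if $m=0$, and $\varphi_z=\infty$ otherwise.
- For part (b), let $z$ range over all states of mode $0$. Put $\varphi_z(z)=0$, and $\varphi_z=\infty$ elsewhere.

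Define
$$t_z(s)=\min_\omega\big\{|\omega|+\varphi_z(f(s,\omega))\big\},$$
where the empty sequence is allowed. In part (b), $\sigma$ is the identity and every data coordinate has an address. Thus (P1) and (P2) show that $t_z$ is a finite nonnegative integer in both parts. It satisfies
$$t_z(s)=\min\big\{\varphi_z(s),\,1+\min_at_z(f(s,a))\big\}.$$

Let $M_z$ be the set of states where the first term is strictly smaller. Such states have mode $0$. Put
$$r_z(s,a)=(1-\gamma)\gamma^{t_z(s)}\,\mathbf 1\{s\in M_z,\ a=0\}.$$

We check that $V_z=\gamma^{t_z}$ solves the Bellman equation. Outside $M_z$, this is the recursion for $t_z$. On $M_z$, action $0$ is a self-loop and has value $V_z(s)$, while every other action has value $\gamma^{1+t_z(f(s,a))}\le V_z(s)$. Hence $V_z$ is the optimal value, and
$$Q_z(s,a)=\gamma^{\,t_z(f(s,a))+\chi_z(s,a)}\quad\text{with }\chi_z(s,a)\in\{0,1\}.\tag{12}$$
Since $t_z$ vanishes somewhere, $\max Q_z=1$.

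*Smoothness.* Let $\rho(s,s')=1$, and consider $|t_z(f(s,a))-t_z(f(s',a))|$.

- If the differing bit is in the address or mode, this is at most $\tau+4$, by (P3) in both directions.
- If it is a data bit and we are in part (a), (P4) shows that the two terminal costs of any sequence are both infinite or differ by at most $\tau+4$. The same bound follows.
- If it is a data bit and we are in part (b), (P4), (P2) and (P1) connect the two successors in either direction within $2\tau-1$ steps.

Now use (12), the inequality $|\gamma^j-\gamma^k|\le|j-k|/H$, and $\tau+5\le2\tau$. This gives the stated values of $\theta$.

*Support.* In part (b), $M_z=\{z\}$ and there are $2^d/W$ indices. This gives the stated $p$.

In part (a), take a state $s$ of mode $0$ whose data satisfy $j=\rho(x,z)\ge B$. Apply $\sigma$ a total of $B$ times, at three steps each. Every bit visits an addressable position along the way. Flip each of the $j$ wrong bits once, when it is at such a position. Since $\sigma^B$ is the identity, we end in mode $0$ with data $z$. By (P2),
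$$t_z(s)\le\tau j+3B<(\tau+4)j=\varphi_z(s).$$
Hence $s\notin M_z$.

A given state therefore lies in $M_z$ only when $\rho(x,z)\le B-1$. The fraction of such $z$ is at most $\mathrm{Vol}(2d/K)/2^D$, which is the stated $p$. ∎

### C. Proof of Lemma 5

A *call* at $(s,a)$ takes $\lceil E^{-2}\rceil$ samples and returns their mean reward $\widetilde r$ and the first successor $S'$. The standard deviation of $\widetilde r+\gamma U(S')$ is at most $2E$.

Put $u_j=T^jU$, so that $\|u_j-U\|\le2E$. Define estimators $X_{j,k}$ of $u_j$ recursively. If $j=0$ or $k=0$, set $X_{j,k}=U$. Otherwise set $X_{j,k}(s)=\max_aY_{j,k}(s,a)$, where
$$
Y_{j,k}(s,a)=\operatorname{Av}_{16^k}\big[\widetilde r+\gamma U(S')\big]+\gamma\sum_{l=1}^{k-1}\operatorname{Av}_{16^{k-l}}\big[X_{j-1,l}(S')-X_{j-1,l-1}(S')\big].
$$
Here $\operatorname{Av}_N$ averages $N$ independent copies. Each copy uses a fresh call at $(s,a)$ and fresh recursive evaluations. The expectations telescope to
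$$\mathbb EY_{j,k}(s,a)=r(s,a)+\gamma\,\mathbb EX_{j-1,k-1}(S').$$

Let $e_{j,k}$ be the largest root-mean-square error of $X_{j,k}$ over states, and put $b=6\sqrt A$. We claim that $e_{j,k}\le2Eb^j2^{-k}$. This holds if $j=0$ or $k=0$.

By induction on $j$ and the triangle inequality, the root-mean-square error of $Y_{j,k}$ as an estimate of $r+\gamma Pu_{j-1}$ is at most
$$
e_{j-1,k-1}+2E\,4^{-k}+\sum_{l=1}^{k-1}4^{-(k-l)}(e_{j-1,l}+e_{j-1,l-1})\le(2+1+3)\,2Eb^{j-1}2^{-k}.
$$
Taking the maximum over actions multiplies this bound by at most $\sqrt A$, which proves the claim. Thus $Y_{h,k}$ has error at most $\eta$ for $k=\lceil\log_2(12b^{h-1}E/\eta)\rceil$.

An evaluation at level $k$ uses at most $(64A)^k$ calls. This follows by induction from
$$A\sum_{l=0}^{k-1}16^{k-l}\cdot3(64A)^l\le\frac{3A}{4A-1}(64A)^k\le(64A)^k.$$
For our choice of $k$, this is at most $(2^hE/\eta)^{C_1}$. ∎

## Conclusions

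For binary states, a fixed action set and Hamming-Lipschitz optimal values, beating the benchmark $n_0$ by a large constant factor forces an error of order $LH/\ln d$, whatever the agents share. Theorem 1 gives the trade-off for savings up to $e^{cd}$, tightly when $H\le e^{\sqrt d}$. Theorem 2 gives its leading constant for deterministic systems with long horizons.

These results concern uniform estimation of $Q^*$. We have not determined the trade-off for policy loss. The leading constant also remains open for stochastic MDPs, for shorter horizons, and for savings below $d^2$.
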